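# On the Loss of Single-Valuedness of the Pre-Kernel under Random Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We add independent errors to the worths of the proper coalitions of an $n$-person TU game. The errors either have an exponential upper tail of scale $\sigma$, or are Gaussian with variance $2n\sigma^2$. For a pre-imputation $x$, let $\Delta$ be the largest loss of excess that a proper coalition suffers when it must include one given player and exclude another. Fix $\gamma\in(0,1)$. For every default game and every prescribed $x$ with $\Delta\le(1-\gamma)\sigma\ln n$, we prove that, with probability tending to one, the pre-kernel of the perturbed game contains a polytope of dimension $n-O(\mathrm e^{\Delta/\sigma}\ln n)$ within maximum-norm distance $\sigma n^{-\gamma/5}$ of $x$. Hence, if all marginal contributions lie in $[0,1]$, a scale $\sigma$ of order $1/\ln n$ brings the pre-kernel close to any prescribed pre-imputation in $[0,1]^n$, even when the default game is convex. For exponentially distributed errors the threshold is sharp: with probability tending to one, the perturbed unanimity game keeps a single-valued pre-kernel if $\Delta\ge(1+\gamma)\sigma\ln n$ at equal division. We also deduce that a game drawn uniformly from the unit sphere has a pre-kernel of dimension $n-\Theta(\ln n)$ with probability tending to one.

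## 1 Introduction

The pre-kernel is most useful when it consists of one point, because it then coincides with the pre-nucleolus. Maschler, Peleg and Shapley (1972) proved that this happens for convex games. Corresponding results on the kernel are known for superadditive games restricted by a tree (Potters and Reijnierse, 1995), for veto-rich games (Arin and Feltkamp, 1997), and for zero-monotonic almost-convex games (Getán et al., 2012). At the other extreme, Maschler and Peleg (1966) showed that the largest possible dimension of the kernel of an $n$-person game is $n-\lfloor\log_2(n-\frac12)\rfloor-2$.

Meinhardt (2013, 2015) proposed to approach single-valuedness by perturbation. He starts from a default game whose only pre-kernel point satisfies an interior condition. He then varies the game within a bounded part of a specific null space, and studies whether the related games replicate this point as their only pre-kernel element. This suggests two questions about perturbations that are not adapted to the game. How much perturbation does single-valuedness survive? And which payoff vectors are replicated once it is lost?

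We study both questions for independent random errors of scale $\sigma$, with an exponential upper tail or Gaussian with variance $2n\sigma^2$. The relevant parameter is the *exchange loss* $\Delta$ of a pre-imputation $x$ in the default game (Definition 2.1). Theorem 4.1 applies to every default game. If $x$ is chosen before the errors are drawn, $\gamma\in(0,1)$ is fixed, and
$$\Delta\le(1-\gamma)\,\sigma\ln n,$$
then with probability tending to one the pre-kernel of the perturbed game contains a polytope of dimension $n-O(\mathrm e^{\Delta/\sigma}\ln n)$ within distance $\sigma n^{-\gamma/5}$ of $x$. The points of this polytope balance all maximum surpluses exactly.

This yields a kind of folk theorem. Suppose that the marginal contributions of the default game lie in $[0,1]$, and add Gumbel errors of scale $3/\ln n$. The worth of a typical coalition changes by an amount that tends to zero, and the largest change is $o(n)$. Yet the pre-kernel now has dimension $n-o(n)$ and passes close to any prescribed pre-imputation in $[0,1]^n$. This may be the Shapley value, a marginal vector, or a vector far outside the core. A second consequence is that, as $n\to\infty$, almost all games come within $O(\ln n)$ of the Maschler–Peleg bound.

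For exponentially distributed errors the condition cannot be relaxed. By Theorem 6.1, the perturbed unanimity game keeps a single-valued pre-kernel with probability tending to one if $\Delta\ge(1+\gamma)\sigma\ln n$ at equal division. For this game the dimension therefore jumps from $0$ to $n-o(n)$ at $\sigma\sim\Delta/\ln n$.

We know of no earlier result on the size of the pre-kernel of a random or randomly perturbed game. Granot (1977) treats random worths, but defines a different, ex-ante kernel. García-Segador et al. (2026) ask how often the core of the balanced game closest to a random game is a singleton.

Several of our tools are borrowed. The description of the kernel by separating collections is due to Maschler and Peleg (1966). Replacing a perturbed maximum by a smooth function is familiar from the logit model (McFadden, 1974), and our Gaussian scaling is that of the random energy model (Derrida, 1981). Computing the law of an optimal basis by a change of variables is standard in smoothed analysis (Spielman and Teng, 2004). We also use the symmetrization of Minsky and Papert (1969).

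Section 2 fixes the notation and the error models. Section 3 approximates the maximum excess by a smooth convex function. Section 4 proves the main theorem, and Section 5 draws its consequences. Section 6 establishes sharpness, and Section 7 lists some limitations and open points.

## 2 Some Preliminaries

A TU game on $N=\{1,\dots,n\}$ is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. Let $\mathcal P:=2^N\setminus\{\emptyset,N\}$ be the set of **proper coalitions**, and put $y(S):=\sum_{k\in S}y_k$. The set of **pre-imputations** is $\mathcal I^0(v):=\{y\in\mathbb R^n\mid y(N)=v(N)\}$, and the **excess** of $S$ is $e(S,y,v):=v(S)-y(S)$. For $i\ne j$ let $\mathcal G_{ij}:=\{S\mid i\in S,\ j\notin S\}$. The **maximum surpluses** and the **pre-kernel** are
$$s_{ij}(y,v):=\max_{S\in\mathcal G_{ij}}e(S,y,v),\qquad \mathrm{PrK}(v):=\{y\in\mathcal I^0(v)\mid s_{ij}(y,v)=s_{ji}(y,v)\ \text{for all } i\ne j\}.$$
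The pre-kernel is a finite union of polytopes and contains the pre-nucleolus (see Peleg and Sudhölter, 2007). Its dimension is the largest dimension of these polytopes.

Let $\mathcal D(y)$ be the collection of proper coalitions whose excess at $y$ in the game $v$ is largest. We call them the **top coalitions**.

**Lemma 2.1.** *Let $y\in\mathcal I^0(v)$.*

1. *If $\mathcal D(y)$ meets every $\mathcal G_{ij}$, then $y\in\mathrm{PrK}(v)$.*
2. *If $y\in\mathrm{PrK}(v)$, then $\mathcal D(y)$ covers $N$.*

*Proof.* In the first case all maximum surpluses equal the top excess. In the second case take $S\in\mathcal D(y)$, $i\in S$ and $j\notin S$. Then $s_{ji}=s_{ij}$ is the top excess, so $j$ belongs to a top coalition. ∎

For $S\in\mathcal P$ and $i\neq j$, the **exchange** $S^{ij}:=(S\cup\{i\})\setminus\{j\}$ is a member of $\mathcal G_{ij}\subseteq\mathcal P$.

**Definition 2.1.** The **exchange loss** of $x\in\mathcal I^0(w)$ in a game $w$ is
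$$\Delta(x,w):=\max_{S\in\mathcal P,\ i\ne j}\big[e(S,x,w)-e(S^{ij},x,w)\big]\ \ge 0.$$

An exchange adds at most one player and removes at most one. Hence
$$\Delta(x,w)\le2\delta_1(x,w),\qquad\text{where }\ \delta_1(x,w):=\max_{k,\ S\not\ni k}|w(S\cup\{k\})-w(S)-x_k|\tag{2.1}$$
is the quantity used in the dual representation of the pre-kernel in Meinhardt (2015).

**Definition 2.2.** Let $w$ be a default game and $\sigma>0$. The **perturbed game** $v$ is given by $v(N)=w(N)$ and
$$v(S)=w(S)+\sigma\xi_S\qquad(S\in\mathcal P).$$
The errors $\xi_S$ are independent, with a common density $f$ and distribution function $G$. We consider two models.

- In the **exponential-tail model**, $f$ does not depend on $n$, and there is a constant $K\ge1$ with $K^{-1}\mathrm e^{-u}\le f(u)\le K\mathrm e^{-u}$ for all large $u$. Examples are the standard Gumbel, logistic, Laplace and exponential laws.
- In the **Gaussian model**, $\xi_S$ is normal with mean $0$ and variance $2n$.

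For the four named laws and for the Gaussian model, a union bound gives $\max_S|\xi_S|\le2n$ with probability tending to one.

Throughout, $\gamma\in(0,1)$ is fixed. The letters $c,c_0,c_1,C$ denote positive constants that depend only on $\gamma$ and on the error model, and $c,C$ may change from line to line. We take $n$ large in terms of the same data.

## 3 A Smooth Representation of the Maximum Excess

In Sections 3 and 4 we fix $w$, $x\in\mathcal I^0(w)$ and $\sigma$ with $\Delta(x,w)\le(1-\gamma)\sigma\ln n$. After dividing $w$ and $x$ by $\sigma$, we may assume $\sigma=1$. Put
$$\Delta:=\Delta(x,w),\quad\delta:=\mathrm e^{-\Delta}\ge n^{\gamma-1},\quad d:=\lfloor n/2\rfloor,\quad\varepsilon:=n^{-\gamma/5}\le\tfrac12,\quad U:=(-\varepsilon,\varepsilon)^d.$$
We look for a pre-kernel point that arises from $x$ by small transfers within $d$ disjoint pairs of players:
$$x^z:=x+\sum_{k=1}^d z_k(\mathbf 1_{\{2k-1\}}-\mathbf 1_{\{2k\}}),\qquad z\in U.$$
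Define $a_S\in\{-1,0,1\}^d$ by $(a_S)_k:=\mathbf 1_S(2k)-\mathbf 1_S(2k-1)$. The excess at $x^z$ in the default game and the top excess in the perturbed game are
$$E_S(z):=e(S,x,w)+\langle a_S,z\rangle,\qquad F(z):=\max_{S\in\mathcal P}\big(E_S(z)+\xi_S\big).$$
Apart from the omission of $\emptyset$ and $N$, $F(z)$ is the indirect function of Martínez-Legaz (1996), evaluated at $x^z$. For $z\in U$ we have
$$\|a_{S^{ij}}-a_S\|_1\le2,\qquad E_{S^{ij}}(z)\ge E_S(z)-\Delta-1.\tag{3.1}$$

In the Gaussian model we replace each error that exceeds $2n$ by $2n$ plus an independent standard exponential variable. This changes the game with probability at most $(2/\mathrm e)^n$. From now on $f$ and $G$ refer to the modified law. The next lemma lets us treat both models together.

**Lemma 3.1.** *There are a constant $K\ge1$, numbers $u_0>0$ and $\beta\in[c/\ln n,1]$, and a $C^1$ function $H:\mathbb R\to\mathbb R$ with $\beta\le H'\le1$, such that $g:=\mathrm e^{-H}$ has the following properties.*

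1. *$G(u_0)\ge\frac12$, and $K^{-1}g(u)\le f(u)\le Kg(u)$ for $u\ge u_0$.*
2. *With $\bar E(z):=\max_{S\in\mathcal P}E_S(z)$, every $z\in U$ satisfies $\sum_{S\in\mathcal P}g\big(u_0+\bar E(z)-E_S(z)\big)\ge n^2$.*

*Proof.* Let $S^*$ attain $\bar E(z)$. For each $k\le d$, one of the two exchanges on the pair $\{2k-1,2k\}$ changes the intersection of $S^*$ with this pair. Apply these exchanges on $h$ of the pairs. By (3.1) we obtain $\binom dh$ coalitions with $\bar E(z)-E_S(z)\le h(\Delta+1)$. Different sets of pairs give different coalitions.

In the exponential-tail model take $H(u)=u$, $\beta=1$ and $u_0=n^{\gamma/2}$. The first property is clear. The sum in the second is at least $\mathrm e^{-u_0}(1+\delta/\mathrm e)^d$, which exceeds $n^2$ because $\delta d\ge n^\gamma/3$.

In the Gaussian model take
$$h:=\Big\lfloor\frac{n}{9(\Delta+1)^2}\Big\rfloor,\qquad u_0:=h(\Delta+1),\qquad\beta:=\frac{u_0}{2n}\ge\frac c{\ln n}.$$
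Let $H(u)=u^2/(4n)+\frac12\ln(4\pi n)$ on $[u_0,2n]$, and extend $H$ affinely on both sides to a $C^1$ function. Then $\beta\le H'\le1$, and $f=g$ on $[u_0,2n]$. By the usual bounds on Mills' ratio, $1-G(2n)$ lies between $g(2n)/2$ and $g(2n)$. So the first property holds with $K=2$. Since $d\ge4h$ and $u_0^2/n\le h/9$, the sum in the second is at least
$$\binom dh\,g(2u_0)\ge4^h\,\mathrm e^{-h/9}(4\pi n)^{-1/2}\ge n^2.\qquad∎$$

Put $\bar g(u):=\int_u^\infty g$. For $s\ge0$,
$$\mathrm e^{-s}g(u)\le g(u+s)\le\mathrm e^{-\beta s}g(u),\quad\text{and likewise for }\bar g.\tag{3.2}$$
In particular $g\le\bar g$. Also $K^{-1}\bar g\le1-G\le K\bar g$ on $[u_0,\infty)$. Define
$$Z(t,z):=\sum_{S\in\mathcal P}\bar g\big(t-E_S(z)\big),\qquad\Lambda:=2\mathrm e^2Kn\ln n<n^2.$$
As $t$ increases, $Z(t,z)$ decreases strictly from $\infty$ to $0$. Thus Lemma 3.1 gives, for $z\in U$,
$$Z(t,z)\le\Lambda\quad\Longrightarrow\quad t-E_S(z)\ge u_0\ \text{ for all }S\in\mathcal P.\tag{3.3}$$
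Define $\Phi(z)$ by $Z(\Phi(z),z)=1$. This function is deterministic, and it is $C^2$ by the implicit function theorem. In the exponential-tail model, $\Phi(z)=\ln\sum_S\exp E_S(z)$.

**Lemma 3.2.** *On $U$ the Hessian of $\Phi$ is positive definite, and $\det\nabla^2\Phi\ge(\beta\delta/6)^d$.*

*Proof.* Fix $z\in U$ and put $u_S:=\Phi(z)-E_S(z)$. Let $\mu$ be the probability on $\mathcal P$ with $\mu(S)$ proportional to $g(u_S)$. Differentiating the defining equation twice gives $\nabla\Phi=\mathbb E_\mu a_S$ and
$$\nabla^2\Phi=\mathbb E_\mu\big[H'(u_S)(a_S-\nabla\Phi)(a_S-\nabla\Phi)^\top\big]\succeq\beta\operatorname{Cov}_\mu(a_S).$$

By (3.1) and (3.2), $\mu(S^{ij})\ge(\delta/\mathrm e)\mu(S)$. Condition on $S\setminus\{2k-1,2k\}$. At most four coalitions remain, so each of the values $(a_S)_k=\pm1$ has conditional probability at least $\delta/(4\mathrm e)$. The conditional variance of $(a_S)_k$ is therefore at least $\delta/(2\mathrm e)\ge\delta/6$.

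The conditioning determines all other coordinates of $a_S$. Hence the residual variance of $(a_S)_k$ after linear regression on the preceding coordinates is also at least $\delta/6$. The determinant of a covariance matrix is the product of these residual variances. ∎

**Lemma 3.3.**

1. *With probability at least $1-n^{-n}$, every $z\in U$ satisfies $Z(F(z),z)\le\Lambda$, and consequently $F(z)\ge\Phi(z)-\beta^{-1}\ln\Lambda$.*
2. *For fixed $z\in U$ and $R\ge0$, we have $\mathbb P(F(z)>\Phi(z)+R)\le K\mathrm e^{-\beta R}$.*

*Proof.* The grid $U\cap d^{-1}\mathbb Z^d$ has at most $n^n$ points. For a grid point $z'$ choose $t'$ with $Z(t',z')=\Lambda/\mathrm e^2$. By (3.3),
$$\mathbb P(F(z')<t')=\prod_SG\big(t'-E_S(z')\big)\le\exp\big(-Z(t',z')/K\big)=n^{-2n}.$$
So with probability at least $1-n^{-n}$ we have $Z(F(z'),z')\le\Lambda/\mathrm e^2$ at all grid points.

For $z\in U$ take a grid point with $\|z-z'\|_\infty\le1/d$. Each $E_S$, and hence $F$, differs by at most $1$ between $z$ and $z'$. By (3.2), $Z(F(z),z)\le\Lambda$. The lower bound on $F$ follows from $Z(\Phi(z)-s,z)\ge\mathrm e^{\beta s}$ for $s\ge0$.

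For the second assertion, (3.3) and a union bound give a probability of at most $KZ(\Phi(z)+R,z)\le K\mathrm e^{-\beta R}$. ∎

## 4 The Multi-Valuedness of the Pre-Kernel

We select a point of $U$ by a randomized convex program. We first show that a linear number of coalitions are top at this point, and then that many of them lie in each $\mathcal G_{ij}$.

Put $\kappa:=n^{\gamma/10-1}$, and define a barrier on $U$ by
$$\Psi(z):=\sum_{k=1}^d\psi(z_k),\qquad\psi(s):=-\kappa\ln(1-s^2/\varepsilon^2).$$
Then
$$0<\psi''(s)=\frac{2\kappa(\varepsilon^2+s^2)}{(\varepsilon^2-s^2)^2}\le\theta\,\mathrm e^{2\psi(s)/\kappa},\qquad\theta:=\frac{4\kappa}{\varepsilon^2}=4n^{\gamma/2-1}.\tag{4.1}$$

Let $z^\circ$ be uniform on $(-\varepsilon/2,\varepsilon/2)^d$. Let $\zeta\in\mathbb R^d$ have independent coordinates with density $\frac n2\mathrm e^{-n|s|}$. We take $z^\circ$, $\zeta$ and the errors independent, and set
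$$q:=\nabla\Phi(z^\circ)+\zeta.$$
By Lemma 3.2, $\nabla\Phi$ is injective on $U$, with Jacobian at least $(\beta\delta/6)^d$. The density $p$ of $q$ is the convolution of the densities of its two summands. It therefore satisfies
$$p(q)\le\Big(\frac6{\varepsilon\beta\delta}\Big)^d,\qquad p(q')\ge\mathrm e^{-n\|q'-q\|_1}\,p(q)\qquad(q,q'\in\mathbb R^d).\tag{4.2}$$

The function $F(z)+\Psi(z)-\langle q,z\rangle$ is strictly convex and tends to infinity at the boundary of $U$. Let $\hat z$ be its minimizer, and put
$$\hat t:=F(\hat z),\qquad\mathcal B:=\mathcal D(x^{\hat z}),\qquad\Omega:=\{(t,z)\in\mathbb R\times U\mid Z(t,z)\le\Lambda,\ \Psi(z)\le2\kappa d\}.$$

**Lemma 4.1.** *We have $\mathbb P\big((\hat t,\hat z)\notin\Omega\big)\le\exp(-cn^{\gamma/10}/\ln n)$.*

*Proof.* Suppose that the event of Lemma 3.3(1) holds, that $F(z^\circ)\le\Phi(z^\circ)+\kappa d$, and that $\|\zeta\|_1\le1$. Since $\mathbb E\exp(n\|\zeta\|_1/2)=2^d$, one of these fails with probability at most
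$$n^{-n}+K\mathrm e^{-\beta\kappa d}+2^d\mathrm e^{-n/2},$$
which is within the stated bound. The minimality of $\hat z$ and the convexity of $\Phi$ give
$$\begin{aligned}\Psi(\hat z)&\le\Psi(z^\circ)+F(z^\circ)-F(\hat z)+\langle\nabla\Phi(z^\circ)+\zeta,\hat z-z^\circ\rangle\\&\le\kappa d\ln\tfrac43+\kappa d+\beta^{-1}\ln\Lambda+1\ \le\ 2\kappa d.\end{aligned}$$
The last step uses $\kappa d\ge n^{\gamma/10}/3$ and $\beta^{-1}\ln\Lambda\le C\ln^2n$. ∎

Almost surely the vectors $a_S$, $S\in\mathcal B$, are affinely independent. Indeed, if a collection has a nontrivial dependence $\sum\alpha_S=0$, $\sum\alpha_Sa_S=0$, then its members can have equal excess at some $x^z$ only if $\sum\alpha_S(E_S(0)+\xi_S)=0$. This has probability zero, and there are finitely many collections.

Write $|\mathcal B|=m+1\le d+1$, and list $\mathcal B$ in uniformly random order as $\mathbf S=(S_0,\dots,S_m)$. The first-order condition at $\hat z$ provides a unique probability vector $\lambda=(\lambda_0,\dots,\lambda_m)$ with
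$$q=\nabla\Psi(\hat z)+\sum_{l}\lambda_la_{S_l}.$$
For an arbitrary tuple $\mathbf S\in\mathcal P^{m+1}$, let $A$ be the $d\times m$ matrix with columns $a_{S_l}-a_{S_0}$. Let $A_J$ be its submatrix with row set $J$. An empty determinant equals $1$.

**Lemma 4.2.** *Fix $m\le d$. On the event that $|\mathcal B|=m+1$ and $(\hat t,\hat z)\in\Omega$, the law of $(\mathbf S,\hat t,\hat z,\lambda)$ has the density*
$$\frac{\Gamma(t,z)}{(m+1)!}\,Q(\mathbf S)\,W(\mathbf S)\tag{4.3}$$
*with respect to counting measure on $\mathcal P^{m+1}$ times $dt\,dz\,d\lambda_1\cdots d\lambda_m$. Here $r:=f/G$ and*
$$\begin{aligned}\Gamma(t,z)&:=\prod_{S\in\mathcal P}G\big(t-E_S(z)\big),\\ Q(\mathbf S)&:=\sum_{|J|=m}\det(A_J)^2\prod_{k\notin J}\psi''(z_k),\\ W(\mathbf S)&:=p\Big(\nabla\Psi(z)+\sum_l\lambda_la_{S_l}\Big)\prod_{l=0}^m r\big(t-E_{S_l}(z)\big).\end{aligned}$$

*Proof.* If the $a_{S_l}$ are affinely dependent, in particular if a coalition is repeated, then $Q(\mathbf S)=0$, as required. Otherwise consider the map that sends $(t,z,\lambda)$ to
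$$\xi_{S_l}=t-E_{S_l}(z)\quad(0\le l\le m),\qquad q=\nabla\Psi(z)+\sum_l\lambda_la_{S_l}.\tag{4.4}$$
This map is injective. Indeed, (4.4) says that $z$ minimizes the strictly convex function $\max_l(E_{S_l}+\xi_{S_l})+\Psi-\langle q,\cdot\rangle$. So the image determines $z$, and then $t$ and $\lambda$.

To find the Jacobian, replace $\xi_{S_l}$ by $\xi_{S_l}-\xi_{S_0}$ for $l\ge1$, so that $t$ occurs only in $\xi_{S_0}$. With the diagonal matrix $D:=\nabla^2\Psi(z)$, the absolute Jacobian is
$$\left|\det\begin{pmatrix}0&-A^\top\\A&D\end{pmatrix}\right|=\det D\cdot\det(A^\top D^{-1}A)=Q(\mathbf S),$$
by the Cauchy–Binet formula.

The program has top collection $\{S_0,\dots,S_m\}$ and data $(t,z,\lambda)$ exactly when (4.4) holds and $\xi_S<t-E_S(z)$ for all other $S$. Independence and the change of variables give the density $\Gamma QW$. The random order contributes the factor $1/(m+1)!$. ∎

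By (3.3), all arguments of $r$ in (4.3) are at least $u_0$. In this range Lemma 3.1 gives
$$K^{-1}g\le r\le2Kg.\tag{4.5}$$

**Proposition 4.1.** *The probability that $(\hat t,\hat z)\in\Omega$ and $m\le\gamma d/4$ is at most $\mathrm e^{-n}$.*

*Proof.* Fix $m\le\gamma d/4$. We sum and integrate (4.3), using $\Gamma\le1$ and the following estimates.

- The entries of $A$ lie in $[-2,2]$. By Hadamard's inequality and (4.1), $Q\le2^d(4m)^m\theta^{d-m}\mathrm e^{4d}$ on $\Omega$.
- The range of $\lambda$ has volume $1/m!$. By (4.2), $\operatorname{vol}(U)\cdot\sup p\le(12/(\beta\delta))^d$.
- By (4.5), $\sum_{\mathbf S}\prod_lr(t-E_{S_l}(z))\le(2KZ(t,z))^{m+1}$. By (3.2), the integral of this bound over $\{t\mid Z(t,z)\le\Lambda\}$ is at most $(2K\Lambda)^{m+1}/\beta$.

So this value of $m$ contributes at most
$$\frac{(4m)^m}{m!}\cdot\frac{(2K\Lambda)^{m+1}}{\beta\,(m+1)!}\cdot\Big(\frac{24\mathrm e^4}{\beta}\Big)^d\theta^{d-m}\delta^{-d}\ \le\ (C\ln n)^{2n}\,\theta^{d-m}\delta^{-d}.$$
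Here we used $m^m/m!\le\mathrm e^m$ and $n^{m+1}/(m+1)!\le\mathrm e^n$. Finally,
$$\theta^{d-m}\delta^{-d}\le4^d\,n^{(\gamma/2-1)(d-m)+(1-\gamma)d}\le4^d\,n^{m-\gamma d/2}\le4^d\,n^{-\gamma d/4}.$$
For large $n$, the sum over $m$ is at most $\mathrm e^{-n}$. ∎

**Proposition 4.2.** *There is a constant $c_1\in(0,\frac12)$ such that, for all $i\ne j$,*
$$\mathbb P\big((\hat t,\hat z)\in\Omega,\ m>\gamma d/4,\ |\mathcal B\cap\mathcal G_{ij}|\le c_1\delta n\big)\le n\,2^{-c_1\delta n/5}.$$

*Proof.* Condition on $m>\gamma d/4$, on $(t,z)\in\Omega$ and on $\lambda$. By Lemma 4.2, the conditional law of $\mathbf S$ on $\mathcal P^{m+1}$ is proportional to $QW$. Let $I:=\{l\mid\lambda_l\le2/(m+1)\}$, so that $|I|\ge(m+1)/2\ge\gamma n/24$. Put
$$X(\mathbf S):=|\{l\in I\mid S_l\in\mathcal G_{ij}\}|,\qquad P_k:=\sum_{X(\mathbf S)=k}Q(\mathbf S)W(\mathbf S).$$
We compare the numbers $P_k$ by performing exchanges. Let $k\le2c_1\delta n$, where $c_1$ is so small that $|I|-k\ge5$. Fix $\mathbf S$ with $X(\mathbf S)=k$, and let $I':=\{l\in I\mid S_l\notin\mathcal G_{ij}\}$. For $T\subseteq I'$, let $\mathbf S^T$ arise from $\mathbf S$ by replacing $S_l$ with $S_l^{ij}$ for all $l\in T$.

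*The factor $W$.* One replacement moves the argument of $p$ by at most $4/(m+1)\le48/(\gamma n)$ in the $1$-norm. By (4.2), this multiplies $p$ by at least $\mathrm e^{-48/\gamma}$. By (3.1), (3.2) and (4.5), the corresponding factor $r$ is multiplied by at least $\delta/(2\mathrm eK^2)$. Hence, for a constant $c_0$,
$$W(\mathbf S^T)\ge(c_0\delta)^{|T|}\,W(\mathbf S).\tag{4.6}$$

*The factor $Q$.* A single replacement can make $Q$ vanish, so we average. Up to sign, $\det A_J$ is the determinant of the matrix with columns $(1,a_{S_l}|_J)$, $0\le l\le m$. At most two of its rows depend on $T$, namely those of the pairs containing $i$ and $j$. Their entries are affine in the indicators $\mathbf 1_T(l)$. So $Q(\mathbf S^T)$ is a polynomial of degree at most four in these indicators.

The average of a product of $s$ distinct indicators over all $T\subseteq I'$ with $|T|=h$ is $\binom hs/\binom{|I'|}s$. Therefore the average $\bar Q(h)$ of $Q(\mathbf S^T)$ over these $T$ is a polynomial in $h$ of degree at most four. Its fifth difference vanishes, and its values at $h=0,\dots,5$ are non-negative. Thus
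$$Q(\mathbf S)=5\bar Q(1)-10\bar Q(2)+10\bar Q(3)-5\bar Q(4)+\bar Q(5)\le10\sum_{h=1}^5\bar Q(h).\tag{4.7}$$

*The comparison.* A tuple with $X=k+h$ equals $\mathbf S^T$ for at most $3^h\binom{k+h}h$ pairs $(\mathbf S,T)$ with $|T|=h$. Multiply (4.7) by $W(\mathbf S)$, apply (4.6), and sum over $\mathbf S$. This gives
$$P_k\le10\sum_{h=1}^5\frac{3^h\binom{k+h}h}{(c_0\delta)^h\binom{|I|-k}h}\,P_{k+h}\le10\sum_{h=1}^5\Big(\frac{3(k+5)}{c_0\delta(|I|-k-4)}\Big)^hP_{k+h}.$$
Recall that $\delta n\ge n^\gamma$. If $c_1$ is small and $n$ is large, the last fraction is at most $1/21$. Then
$$P_k\le\tfrac12\max_{1\le h\le5}P_{k+h}\qquad(k\le2c_1\delta n).$$
Starting from any $k\le c_1\delta n$, we can iterate this at least $c_1\delta n/5$ times. Hence $P_k\le2^{-c_1\delta n/5}\sum_{k'}P_{k'}$. Since $X(\mathbf S)\le|\mathcal B\cap\mathcal G_{ij}|$, the claim follows by summing over these $k$ and removing the conditioning. ∎

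We now return to a general scale $\sigma$ and to the unmodified errors.

**Theorem 4.1.** *Fix $\gamma\in(0,1)$ and an error model from Definition 2.2. There are constants $C$ and $n_0$ with the following property. Let $w$ be any game with $n\ge n_0$ players, and let $x\in\mathcal I^0(w)$ and $\sigma>0$ satisfy*
$$\Delta(x,w)\le(1-\gamma)\,\sigma\ln n.$$
*Then, with probability at least $1-\exp(-n^{\gamma/11})$, the pre-kernel of the perturbed game contains a polytope $Y$ with*
$$\dim Y\ge n-C\,\mathrm e^{\Delta(x,w)/\sigma}\ln n\qquad\text{and}\qquad\|y-x\|_\infty\le\sigma n^{-\gamma/5}\ \text{ for all }y\in Y.$$

*Proof.* Normalize $\sigma=1$. By Lemma 4.1 and Propositions 4.1 and 4.2, every $\mathcal G_{ij}$ contains more than $c_1\delta n$ members of $\mathcal B$, except with probability $\exp(-cn^{\gamma/10}/\ln n)$. This bound also absorbs the modification of the Gaussian errors, and it is below $\exp(-n^{\gamma/11})$ for large $n$.

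Assume that this event holds. Draw $s:=\lceil3\ln n/(c_1\delta)\rceil$ members of $\mathcal B$ uniformly and independently. Since $|\mathcal B|\le n$, they miss some $\mathcal G_{ij}$ with probability at most $n^2(1-c_1\delta)^s<1$. So some $\mathcal B'\subseteq\mathcal B$ with $|\mathcal B'|\le s$ meets every $\mathcal G_{ij}$.

By affine independence, there is an affine function on $\mathbb R^d$ that equals $0$ at $a_S$ for $S\in\mathcal B'$ and $-1$ at $a_S$ for $S\in\mathcal B\setminus\mathcal B'$. Moving $\hat z$ slightly along its gradient gives $z'\in U$ with $\mathcal D(x^{z'})=\mathcal B'$.

The pre-imputations at which all members of $\mathcal B'$ have equal excess form an affine space of dimension at least $n-|\mathcal B'|$. Let $Y$ be a small polytopal neighborhood of $x^{z'}$ in this space. Every $y\in Y$ has $\mathcal D(y)=\mathcal B'$ and $\|y-x\|_\infty<\varepsilon$. By Lemma 2.1(1), $Y\subseteq\mathrm{PrK}(v)$. ∎

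**Remark 4.1.** The theorem also holds if the one-person coalitions are left unperturbed. Except with probability $\exp(-cn^{\gamma/2})$, their errors are all below $u_0$. By (3.3), their excesses at $x^{\hat z}$ are then strictly below $\hat t$, and this remains so when these errors are replaced by $0$. The last two paragraphs of the proof apply unchanged.

If, in this version, $x_i\ge w(\{i\})+\sigma n^{-\gamma/5}$ for all $i$, then the points of $Y$ are individually rational. They therefore lie in the kernel, and hence in the bargaining set (Davis and Maschler, 1965).

## 5 On the Replication of Payoff Vectors

Theorem 4.1 does not require $x$ to be related to the pre-kernel of the default game. When marginal contributions are bounded, one value of $\sigma$ serves a whole cube of payoff vectors.

**Corollary 5.1.** *Let all marginal contributions of $w$ lie in $[0,1]$. Let $n\ge n_0$ and $\sigma\ge2/((1-\gamma)\ln n)$, and let $v$ be the perturbed game in either error model. Fix a probability measure $\nu$ on $\mathcal I^0(w)\cap[0,1]^n$, and put $\eta:=\exp(-n^{\gamma/11}/2)$. Then, with probability at least $1-\eta$,*
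$$\nu\big\{x\mid\operatorname{dist}_\infty(x,\mathrm{PrK}(v))\le\sigma n^{-\gamma/5}\big\}\ge1-\eta\qquad\text{and}\qquad\dim\mathrm{PrK}(v)\ge n-Cn^{1-\gamma}\ln n.$$

*Proof.* By (2.1), every $x\in\mathcal I^0(w)\cap[0,1]^n$ has $\Delta(x,w)\le2\le(1-\gamma)\sigma\ln n$. By Fubini's theorem, the set of $x$ for which the conclusion of Theorem 4.1 fails has expected $\nu$-measure at most $\eta^2$. Apply Markov's inequality. ∎

The set $\mathcal I^0(w)\cap[0,1]^n$ contains the core of $w$, all marginal vectors, the Shapley value and equal division. Taking $\nu$ uniform on a list shows that any fewer than $1/\eta$ prescribed vectors of this set are approximated simultaneously.

**Example 5.1.** Let $n$ be even and $w(S)=|S|^2/(2n)$. This game is symmetric and strictly convex, and its only pre-kernel point pays $1/2$ to every player. Let $x$ pay $1$ to one half of the players and $0$ to the other half. The second half has excess $n/8$ at $x$, so $x$ is far from the core.

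Add Gumbel errors with $\sigma=3/\ln n$, and take $\gamma=1/3$. With probability tending to one, the new pre-kernel contains a polytope of dimension $n-O(n^{2/3}\ln n)$ within distance $n^{-1/15}$ of $x$. It contains another one just as close to the vector in which the two halves change roles. #

The next result concerns the rotation-invariant measure on the whole game space.

**Corollary 5.2.** *Let $v$ be uniformly distributed on the unit sphere of $\mathbb R^{2^n-1}$. There is an absolute constant $C$ such that, with probability tending to one,*
$$n-C\ln n\le\dim\mathrm{PrK}(v)\le n-\lfloor\log_2(n-\tfrac12)\rfloor-2.$$

*Proof.* The dimension is invariant under positive scaling, so we may take the worths to be independent standard normal variables. Condition on $v(N)$. Then $v$ is a perturbed game in the Gaussian model with $\sigma=(2n)^{-1/2}$, whose default game vanishes on $\mathcal P$. Equal division has exchange loss at most $|v(N)|/n$, and this is at most $\sigma$ with probability tending to one. Theorem 4.1 with $\gamma=1/2$ gives the lower bound.

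The upper bound is that of Maschler and Peleg (1966) for the kernel. It carries over to the pre-kernel, because subtracting a large constant from the worths of all proper coalitions leaves the pre-kernel unchanged and makes it a subset of the kernel. ∎

## 6 Preserving the Single-Valuedness

In this section the errors are standard exponential. The default game is the unanimity game with $w(N)=n$ and $w(S)=0$ otherwise. It is convex, and equal division $x=\mathbf 1_N$ has $\Delta(x,w)=1$. So Theorem 4.1 applies when $\sigma\ge1/((1-\gamma)\ln n)$. We now consider the other side of this threshold.

Convexity gives no help here. For any $\sigma>0$, with probability tending to one some pair has $\xi_{\{i,j\}}<\xi_{\{i\}}+\xi_{\{j\}}$, so the perturbed game is not even superadditive.

Put $b:=1/\sigma$ and divide the game by $\sigma$. Thus
$$v(S)=\xi_S\quad(S\in\mathcal P),\qquad v(N)=nb.$$

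The first lemma is deterministic. It is in the spirit of the result of Potters and Reijnierse (1995) on trees. The **incidence graph** of a collection of coalitions joins each coalition to its members.

**Lemma 6.1.** *Let $\mathcal H\subseteq\mathcal P$ contain all singletons, and suppose that its incidence graph is a forest. Then any game has at most one pre-kernel point at which every maximum surplus is attained by a member of $\mathcal H$.*

*Proof.* Suppose that $y\ne y'$ are two such points. Let $\alpha$ be the largest excess, at $y$ or at $y'$, of a coalition $S\in\mathcal H$ with $y(S)\ne y'(S)$. We may assume that $\alpha$ is attained by $S_0$ at $y$. Put
$$\mathcal A:=\{S\in\mathcal H\mid e(S,y,v)\ge\alpha\}.$$
By the choice of $\alpha$, we have $y'(S)\ge y(S)$ for all $S\in\mathcal A$, with strict inequality for $S_0$. Since $y'(N)=y(N)$, it suffices to find a partition of $N$ into members of $\mathcal A$ that includes $S_0$.

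If $\mathcal A$ meets $\mathcal G_{ij}$, then $s_{ji}(y,v)=s_{ij}(y,v)\ge\alpha$, so $\mathcal A$ meets $\mathcal G_{ji}$. In particular, $\mathcal A$ covers $N$. Moreover:

$(*)$ If one player of $S\in\mathcal A$ lies in a second member of $\mathcal A$, then every player of $S$ does.

Indeed, let $i,j\in S$ be distinct, and let $i\in T\in\mathcal A\setminus\{S\}$. Acyclicity gives $j\notin T$. So some member of $\mathcal A$ contains $j$ but not $i$.

Root each tree of the incidence graph of $\mathcal A$ at a coalition, with $S_0$ among the roots. Select all roots and proceed downwards. If the parent coalition of a player is selected, select none of that player's child coalitions. If it is not selected, then it is not a root, so its own parent player lies in two members of $\mathcal A$. By $(*)$ the player under consideration has a child coalition, and we select exactly one. Every player then belongs to exactly one selected coalition. ∎

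To apply the lemma we must control all pre-kernel points, including those far from equal division.

**Proposition 6.1.** *Let $b\ge(1+\gamma)\ln n$ and $b':=(1+\gamma/2)\ln n$. With probability at least $1-\mathrm e^{-cn}$, every $y\in\mathrm{PrK}(v)$ satisfies $y_i\ge b'$ for all $i$.*

*Proof.* Let $t(y):=\max_{S\in\mathcal P}(\xi_S-y(S))$. Since $t(y)\ge-y_i$, it suffices to show that $t(y)\le-b'$ on the pre-kernel.

*Step 1: a bounded region.* Except with probability $(2/\mathrm e)^n$, all errors are at most $n$. Assume this, and let $y\in\mathrm{PrK}(v)$. By Lemma 2.1(2), each player $i$ lies in a top coalition $S$. If $|S|\ge2$, comparison with $S\setminus\{i\}$ gives $y_i\le n$. If $S=\{i\}$, comparison with a singleton $\{j\}$ with $y_j\le b$ gives $y_i\le b+n$. By efficiency, $y$ lies in the cube $V:=[b-n^2,b+n]^n$.

*Step 2: a lower bound on the top excess.* For fixed $y$ and $t$,
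$$\mathbb P(t(y)<t)\le\exp\Big(-\sum_{S\in\mathcal P}\mathrm e^{-t-y(S)}\Big).$$
Apply this at each point of a grid of mesh $1/n$ in $V$, choosing $t$ so that the sum equals $5n\ln n$. The grid has at most $n^{4n}$ points. Passing to a nearest grid point changes $t(y)+y(S)$ by at most $2$. So, except with probability $n^{-n}$,
$$\sum_{S\in\mathcal P}\mathrm e^{-t(y)-y(S)}\le5\mathrm e^2n\ln n\qquad\text{for all }y\in V.\tag{6.1}$$

*Step 3: discretization.* Assume the events of Steps 1 and 2, and suppose that $y\in\mathrm{PrK}(v)$ has $t:=t(y)>-b'$. Adding the terms of $\emptyset$ and $N$ to (6.1) gives
$$\mathrm e^{-t}\prod_i(1+\mathrm e^{-y_i})\le M:=3n^{1+\gamma/2}.$$
With $p_i:=1/(1+\mathrm e^{y_i})$, every top coalition therefore satisfies
$$\mathrm e^{-\xi_S}=\mathrm e^{-t-y(S)}\le M\prod_{i\in S}p_i\prod_{i\notin S}(1-p_i).$$
Round $np_i$ up to the nearest element $\rho_i$ of $\mathcal R:=\{1,\dots,n\}\cup\{2^{-k}\mid k\ge1\}$. Then $np_i\le\rho_i\le\min\{2np_i,\,np_i+1\}$. Since $\prod_ip_i\le\mathrm e^{-y(N)}\le n^{-(1+\gamma)n}$, we obtain
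$$\prod_i\rho_i\le(2n^{-\gamma})^n.\tag{6.2}$$
Call $S\in\mathcal P$ *$\rho$-heavy* if
$$\mathrm e^{-\xi_S}\le M\prod_{i\in S}\frac{\rho_i}n\prod_{i\notin S}\Big(1+\frac1n-\frac{\rho_i}n\Big).\tag{6.3}$$
All top coalitions are $\rho$-heavy, so the $\rho$-heavy coalitions cover $N$. It remains to bound the probability that this happens for some $\rho\in\mathcal R^n$ satisfying (6.2).

*Step 4: the union bound.* Fix $\rho$. The variables $\mathrm e^{-\xi_S}$ are independent and uniform on $[0,1]$. By (6.3), the expected number of $\rho$-heavy supersets of a set $T$ is at most $\mathrm eM\prod_{i\in T}(\rho_i/n)$.

If the heavy coalitions cover $J:=\{i\mid\rho_i<1\}$, then $J$ has a partition whose blocks lie in distinct heavy coalitions. Inserting the players one at a time shows that the sum of $(\mathrm eM)^{\#\text{blocks}}$ over all partitions of $J$ is at most $(\mathrm eM+n)^{|J|}$. The probability of a cover is therefore at most
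$$(\mathrm eM+n)^{|J|}\prod_{i\in J}\frac{\rho_i}n\le(10n^{\gamma/2})^n\prod_{i\in N}\min\{1,\rho_i\}.$$

Put $\tau:=1/\ln n$. Under (6.2), the factor $\prod_i(2n^{-\gamma}/\rho_i)^{1-\tau}$ is at least $1$. Multiply by this factor and sum over all of $\mathcal R^n$. Since $(2n^{-\gamma})^{1-\tau}\le2\mathrm e\,n^{-\gamma}$, the total is at most
$$\Big[20\mathrm e\,n^{-\gamma/2}\Big(\sum_{k=1}^nk^{\tau-1}+\sum_{k\ge1}2^{-k\tau}\Big)\Big]^n\le\big(Cn^{-\gamma/2}\ln n\big)^n\le\mathrm e^{-n}.\qquad∎$$

**Theorem 6.1.** *Fix $\gamma\in(0,1)$. Let $v$ arise from the unanimity game with $w(N)=n$ by standard exponential errors of scale $\sigma$.*

1. *If $\sigma\le1/((1+\gamma)\ln n)$, then with probability $1-O(n^{-\gamma})$ the pre-kernel of $v$ consists of the pre-nucleolus alone.*
2. *If $\sigma\ge1/((1-\gamma)\ln n)$ and $n\ge n_0$, then with probability at least $1-\exp(-n^{\gamma/11})$ it has dimension at least $n-Cn^{1-\gamma}\ln n$.*

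*Proof.* The second assertion follows from Theorem 4.1. For the first, let
$$\mathcal H:=\{S\in\mathcal P\mid\xi_S\ge(|S|-1)b'\}.$$
This collection contains all singletons. Assume the event of Proposition 6.1, and let $y\in\mathrm{PrK}(v)$. If $i\in S\in\mathcal P\setminus\mathcal H$, then
$$e(S,y,v)<(|S|-1)b'-y(S)\le-y_i\le e(\{i\},y,v).$$
So every maximum surplus at $y$ is attained in $\mathcal H$.

The expected number of members of $\mathcal H$ that contain two given players is at most $\mathrm e^{-b'}(1+\mathrm e^{-b'})^n\le2\mathrm e^{-b'}$. A cycle in the incidence graph passes through $k\ge2$ distinct players and $k$ distinct coalitions. By independence, the expected number of cycles is at most
$$\sum_{k\ge2}(2n\mathrm e^{-b'})^k=O(n^{-\gamma}).$$
If there is no cycle, Lemma 6.1 applies. ∎

Thus, for exponential errors, $1-\gamma$ cannot be replaced by $1+\gamma$ in Theorem 4.1. This is true even of the approximation statement alone, since one point cannot approximate both $x$ and a vector obtained from $x$ by a small fixed transfer. The same default game shows that the codimension in Theorem 4.1 is optimal up to a factor $O(\ln n)$.

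**Proposition 6.2.** *In the setting of Theorem 6.1, let $3\le1/\sigma\le(1-\gamma)\ln n$. With probability tending to one, the part of $\mathrm{PrK}(v)$ within maximum-norm distance $\sigma$ of equal division has dimension at most $n-\mathrm e^{1/\sigma-3}$.*

*Proof.* After rescaling, the points in question have $|y_i-b|\le1$, and so $t(y)\ge-b-1$. A top coalition of size $k$ then has $\xi_S\ge k(b-1)-b-1$. The expected number of coalitions that satisfy this inequality and have size $k\ge k_0:=n\mathrm e^{3-b}$ is at most
$$\sum_{k\ge k_0}\Big(\frac{\mathrm en}k\Big)^k\mathrm e^{-k(b-1)+b+1}\le\mathrm en\sum_{k\ge k_0}\mathrm e^{-k}.$$
This tends to zero because $k_0\ge n^\gamma$. If there is no such coalition, Lemma 2.1(2) gives $|\mathcal D(y)|\ge n/k_0=\mathrm e^{b-3}$.

For each collection $\mathcal D$, consider the equations $y(N)=nb$ and $y(S)+t=\xi_S$ ($S\in\mathcal D$) in the unknowns $(y,t)$. Almost surely they are either inconsistent or linearly independent. Hence the pre-imputations with $\mathcal D(y)=\mathcal D$ form a set of dimension at most $n-|\mathcal D|$. ∎

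## 7 Concluding Remarks

Under the error models considered here, no large default game keeps a single-valued pre-kernel once $\sigma\ln n$ exceeds, by a fixed factor greater than one, the exchange loss of some pre-imputation. With probability tending to one the pre-kernel then has almost full dimension, and it approximates any such pre-imputation named in advance. For large games with noisy worths, membership in the pre-kernel therefore says little about the default game. In particular, a computed pre-kernel point cannot be taken for the pre-nucleolus merely because the default game is convex.

The results are asymptotic, and we have not tried to make $n_0$ small. The target $x$ must be fixed before the errors are drawn, and bounded errors are not covered. Sharpness has been proved for exponential errors and as a statement about all default games, so a particular game may lose single-valuedness earlier. Three questions remain open: the best constant in the Gaussian model, the exact codimension in Corollary 5.2, and the number of connected components of the perturbed pre-kernel.

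## References

J. Arin and V. Feltkamp. The Nucleolus and Kernel of Veto-Rich Transferable Utility Games. *International Journal of Game Theory*, 26:61–73, 1997.

M. Davis and M. Maschler. The Kernel of a Cooperative Game. *Naval Research Logistics Quarterly*, 12:223–259, 1965.

B. Derrida. Random-Energy Model: An Exactly Solvable Model of Disordered Systems. *Physical Review B*, 24:2613–2626, 1981.

P. García-Segador, M. Grabisch, D. Laplace Mermoud, and P. Miranda. On the Closest Balanced Game. arXiv:2601.15318, 2026.

J. Getán, J. Izquierdo, J. Montes, and C. Rafels. The Bargaining Set and the Kernel of Almost-Convex Games. Technical report, University of Barcelona, 2012.

D. Granot. Cooperative Games in Stochastic Characteristic Function Form. *Management Science*, 23:621–630, 1977.

J.-E. Martínez-Legaz. Dual Representation of Cooperative Games Based on Fenchel-Moreau Conjugation. *Optimization*, 36:291–319, 1996.

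M. Maschler and B. Peleg. A Characterization, Existence Proof and Dimension Bounds for the Kernel of a Game. *Pacific Journal of Mathematics*, 18:289–328, 1966.

M. Maschler, B. Peleg, and L. S. Shapley. The Kernel and Bargaining Set for Convex Games. *International Journal of Game Theory*, 1:73–93, 1972.

D. McFadden. Conditional Logit Analysis of Qualitative Choice Behavior. In P. Zarembka, editor, *Frontiers in Econometrics*, pages 105–142. Academic Press, 1974.

H. I. Meinhardt. *The Pre-Kernel as a Tractable Solution for Cooperative Games*. Springer, 2013.

H. I. Meinhardt. On the Single-Valuedness of the Pre-Kernel. arXiv:1510.03705, 2015.

M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

B. Peleg and P. Sudhölter. *Introduction to the Theory of Cooperative Games*. Springer, second edition, 2007.

J. Potters and H. Reijnierse. Γ-Component Additive Games. *International Journal of Game Theory*, 24:49–56, 1995.

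D. A. Spielman and S.-H. Teng. Smoothed Analysis of Algorithms: Why the Simplex Algorithm Usually Takes Polynomial Time. *Journal of the ACM*, 51:385–463, 2004.
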